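# GENERIC INTERSECTIONS OF CONVERGING SETS WITH FEW LOCAL MINIMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modality of a closed set in $\mathbb R^n$ is the average number of local minimizers of a linear function on its flat sections. We prove that if $C^\nu\to C$ and $D^\nu\to D$ with locally bounded modality, then $C^\nu\cap\gamma D^\nu\to C\cap\gamma D$ in measure with respect to the rigid motion $\gamma$. No convexity, smoothness or constraint qualification is needed. Bounds on modality pass to limits and, on average over rigid motions, to intersections and to products, sums and linear images of compact sets. Under these bounds, Lagrange multipliers exist for almost all positions and linear objectives, and for uniformly bounded sets they converge in measure.

**Keywords:** set convergence, cosmic convergence, intersections, kinematic inequalities, proximal normals, Lagrange multipliers.

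Feasible sets are intersections. An approximation theory for constrained problems must therefore say when $C^\nu\to C$ and $D^\nu\to D$ imply $C^\nu\cap D^\nu\to C\cap D$. For convex sets it is enough that $C$ and $D$ cannot be separated [**15**, 4.32], so failure is confined to exceptional relative positions. For nonconvex sets, general position alone achieves nothing. Finite sets can converge to a square, and almost every line misses all of them.

Rockafellar and Wets [**14**] listed the operations that can destroy the convergence of nonconvex sets, and repaired most of them by controlling the directions in which sets escape to infinity. Intersection is on their list but not among their results, and the bounded example just given shows that another kind of control is needed. Later criteria, such as those of Penot [**13**], rest on openness or regularity conditions that hold uniformly along the sequence. General position is known to make two fixed sets transversal when they are semialgebraic [**4**], have positive reach [**6**], or are weakly regular sublevel sets of differences of convex functions [**8**].

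We show that a single consequence of convexity is enough: linear functions should have few local minima. We count these minima on flat sections, average the count, and call the result the *modality* of the set. For convergent sequences of closed sets whose modality is locally bounded, we prove the following.

- When the sets are moved by independent rigid motions, their intersections converge in measure. The measure of the motions producing an error of a prescribed size is at most proportional to the error in the data (5.3–5.5).
- The limit sets obey the same bounds on modality (5.6). Intersections obey such bounds on average, as do products, sums and linear images of compact sets (5.1).
- For almost every position and linear objective, every local minimizer has a unique Lagrange multiplier. If the sets are uniformly bounded, optimal solutions and multipliers converge in measure (6.1, 6.2).

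The hypothesis covers convex sets, semialgebraic sets of bounded complexity, sets with reach bounded below, and graphs of differences of equi-Lipschitz convex functions. It also covers sets with infinitely many holes whose limiting normal cone is the whole space at every point. The conclusions are generic and say nothing about one prescribed position. Examples show that rotations cannot be dispensed with, and that convergence in measure cannot be replaced by convergence almost everywhere. For linear images of unbounded sets we retain a horizon condition of the kind used in [**14**].

Section 1 introduces modality. Sections 2 and 3 prepare a matrix inequality and the second-order geometry of an arbitrary closed set. They are combined in section 4, which shows that a randomly rotated set produces no more local minima, up to a constant, than a corresponding supply of flat pieces. Operations are treated in section 5 and multipliers in section 6.

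## 1. SET CONVERGENCE AND MODALITY

Sets converge in the Painlevé-Kuratowski sense, with the empty set admitted as a limit, and $\mathbb B$ is the closed unit ball. We use two facts recalled in [**14**, 1.2 and 1.6]. Every sequence of sets has a convergent subsequence. If closed sets $C^\nu$ converge to $C$, then for each $\rho$ the least $\varepsilon$ with $C\cap\rho\mathbb B\subset C^\nu+\varepsilon\mathbb B$ tends to $0$.

We write $\pi_L$ for the orthogonal projection on a subspace $L$, and $\mathbb E$ for averages. Orthogonal groups and Grassmannians carry their invariant probabilities. A *flat* of codimension $k$ is a set $E=b+L$ with $\operatorname{codim}L=k$ and $b\in L^\perp$. Integration with respect to $dE$ means integrating in $b$ and averaging in $L$. Lebesgue measure on $\{0\}$ is the unit mass. Rigid motions $\gamma x=gx+t$ carry the measure $d\gamma=dg\,dt$. Constants $c$ depend only on dimensions unless otherwise indicated.

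**1.1. Definition.** *Sets or points depending on a parameter converge in measure if every subsequence has a further subsequence that converges to the stated limit for almost every value of the parameter.*

**1.2. Definition.** *For $C\subset\mathbb R^n$ closed, $U$ open and $0\le k\le n$, the modality of order $k$ is*
$$\operatorname{mod}_k(C;U):=\int\mathbb E_a\,\#\{x\in U\mid x\text{ is a local minimizer of }\langle a,\cdot\rangle\text{ on }C\cap E\}\,dE,$$
*where $E=b+L$ has codimension $k$ and $a$ is uniform in $L\cap\mathbb B$. We put $\operatorname{mod}=\sum_k\operatorname{mod}_k$ and omit $U$ when it is $\mathbb R^n$. A sequence of closed sets has bounded modality if $\sup_\nu\operatorname{mod}(C^\nu;U)<\infty$ for every bounded open $U$. A set has finite modality if the constant sequence has bounded modality.*

In all the problems considered below, the pairs consisting of a parameter and a local minimizer form a Borel set. The counts are therefore universally measurable.

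For a convex body the modalities are the intrinsic volumes, up to constants. Averaged counts of minima go back to Milnor [**12**] for curves, and to Matheron [**11**] and Schneider [**17**] for finite unions of convex bodies.

Counting the components of $C\cap E$ instead gives Vitushkin's variations [**19**], but these are not controlled under products. A sawtooth over $[0,1]$ with $\nu$ teeth and slopes $\pm1$ has bounded variations. On its Cartesian square, linear functions near $(0,1,0,1)$ have about $\nu^2$ minima, each with depth of order $1/\nu$. The first variation of the square is thus at least of order $\nu$.

We need a version of a local minimizer that survives perturbation.

**1.3. Definition.** *A well of a continuous function $f$ on a closed set $S$ is a bounded open set $O$ meeting $S$ such that*
$$\min_{S\cap\operatorname{cl}O}f<\inf_{S\cap\operatorname{bdry}O}f.$$
*The left side is its bottom. The supremum of the numbers of disjoint wells in $U$ is $\operatorname{wells}(f,S;U)$. For a flat $E$, the number of near misses, $\operatorname{miss}_\varepsilon(S,E;U)$, is defined likewise from the wells of $d(\cdot,E)$ with bottom in $(0,\varepsilon)$.*

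Every well contains a well with the same bottom that is a finite union of rational balls, so these counts are measurable too.

**1.4. Lemma.** *Let $S\subset b+L$ be closed. For almost every $a\in L$, all local minimizers of $\langle a,\cdot\rangle$ on $S$ are strict, and their number in an open set $U$ is $\operatorname{wells}(\langle a,\cdot\rangle,S;U)$. If $S$ is compact and nonempty, the global minimizer is unique for almost every $a$.*

**Proof.** For each rational closed ball $B$ meeting $S$, the concave function $a\mapsto\min_{S\cap B}\langle a,\cdot\rangle$ is differentiable almost everywhere on $L$. Where it is, the minimizer is unique. Finitely many strict local minimizers lie in disjoint wells, and every well contains a local minimizer. □

**1.5. Proposition.** *Closed sets $C^\nu$ have bounded modality if they are convex, or if they belong to one semialgebraic family, or to one family definable in an o-minimal structure. Moreover,*
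$$\operatorname{mod}_k(C\cup D;U)\le\operatorname{mod}_k(C;U)+\operatorname{mod}_k(D;U).$$

**Proof.** The flats meeting a bounded set have finite measure. A convex section has at most one strict local minimizer. In the definable case, the strict local minimizers form a definable family of countable sets, whose cardinalities are finite and uniformly bounded [**3**]. A local minimizer on a union is one on each piece containing it. □

## 2. POSITIVE DETERMINANTS

For a symmetric matrix $H$ on $\mathbb R^d$, let $\det^+H$ be $\det H$ if $H$ is positive definite and $0$ otherwise. In dimension $0$ it is $1$. Write $H|_P$ for the restriction of the quadratic form to a subspace $P$, and put
$$\varphi_j(H):=\mathbb E_{\dim P=j}\,{\det}^+(H|_P).$$
If $X$ is a standard Gaussian $d\times j$ matrix with $j\le d$, its range is uniformly distributed and independent of $X^\top X$. Hence
$$\mathbb E\,{\det}^+(X^\top HX)=c_{d,j}\,\varphi_j(H),\qquad c_{d,j}>0.\tag{2–1}$$

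Local minima give no direct control of negative curvature. The estimates below therefore have to involve $\det^+$ alone.

**2.1. Lemma.** *If $Hu=\beta u$ with $|u|=1$ and $\beta=\|H\|>0$, then*
$$\beta\,\varphi_j(H|_{u^\perp})\le c\,\varphi_{j+1}(H)\qquad(0\le j<d).$$

**Proof.** We may take $\beta=1$. When $\langle Hw,w\rangle>0$, let $H_w$ be the form
$$x\mapsto\langle Hx,x\rangle-\langle Hw,x\rangle^2/\langle Hw,w\rangle.$$
If $X=(w,X')$, the Schur complement formula gives
$${\det}^+(X^\top HX)=\langle Hw,w\rangle\,{\det}^+(X'^\top H_wX').$$
For $|w-u|\le1/4$ we have $\langle Hw,w\rangle\ge1/2$. By (2–1), it follows that $\inf_w\varphi_j(H_w)\le c\,\varphi_{j+1}(H)$, the infimum being over these $w$.

Rescale such a $w$ so that $\langle Hw,w\rangle=1$, which does not change $H_w$. Then $p=u+w$ satisfies $|p|\le3$ and $\langle Hp,p\rangle\ge2$. The reflection
$$Gx=x-2\frac{\langle Hp,x\rangle}{\langle Hp,p\rangle}\,p$$
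preserves the form $H$, sends $u$ to $-w$, and has $\|G\|=\|G^{-1}\|\le10$. Thus $G^\top H_wG=H_u$. Since $G$ distorts $j$-dimensional volumes and the measure on the Grassmannian by bounded factors, $\varphi_j(H_u)\le c\,\varphi_j(H_w)$. Finally, $H_u=0\oplus H|_{u^\perp}$, so (2–1) gives $\varphi_j(H|_{u^\perp})=c\,\varphi_j(H_u)$. □

**2.2. Proposition.** *Let $V=V_1\oplus\dots\oplus V_r$ be an orthogonal sum with $\dim V_i=d_i$. Let $A=A_1\oplus\dots\oplus A_r$ and $B$ be symmetric on $V$, and let $h$ be uniform in $\prod_iO(V_i)$. Then*
$$\mathbb E_h\,{\det}^+(h^\top Ah+B)\le c\sum_{\kappa}\ \prod_i\varphi_{d_i-\kappa_i}(A_i)\ \mathbb E_P\,{\det}^+(B|_P),$$
*where $0\le\kappa_i\le d_i$ and $P=\bigoplus_iP_i$, with independent uniform subspaces $P_i\subset V_i$ of dimension $\kappa_i$.*

**Proof.** For $r=1$ the assertion is symmetric in $A$ and $B$. We use induction on $d=d_1$, the case $d=0$ being trivial. Let $\beta$ be the largest among the eigenvalues of the two matrices. We may suppose that $Bu=\beta u$ with $|u|=1$, and that some $h^\top Ah+B$ is positive definite. Then $\beta>0$ and $B+\beta I$ is positive definite, so $\beta=\|B\|$.

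Put $A'=(h^\top Ah)|_{u^\perp}$. Fischer's determinant inequality gives
$${\det}^+(h^\top Ah+B)\le2\beta\,{\det}^+(A'+B|_{u^\perp}).$$
The law of $A'$ is invariant under $O(u^\perp)$, and $\mathbb E\varphi_j(A')=\varphi_j(A)$ for $j<d$. By induction and 2.1, the average of the right side is at most
$$c\,\beta\sum_{j<d}\varphi_j(A)\varphi_{d-1-j}(B|_{u^\perp})\le c\sum_{j<d}\varphi_j(A)\varphi_{d-j}(B).$$

For general $r$, write $V=V_1\oplus W$ and absorb the other blocks of $h^\top Ah$ into $B$. The determinant vanishes unless $B|_W$ is positive definite. In that case the Schur complement $S$ of $B|_W$ satisfies
$${\det}^+\big((h_1^\top A_1h_1\oplus0)+B\big)=\det(B|_W)\,{\det}^+(h_1^\top A_1h_1+S),$$
$${\det}^+(B|_{P_1\oplus W})=\det(B|_W)\,{\det}^+(S|_{P_1}).$$
The case $r=1$ therefore eliminates $A_1$ and replaces $V_1$ by $P_1$. Repeat for each block. □

## 3. PROXIMAL NORMALS

For closed $C\subset\mathbb R^n$, let $\operatorname{nor}C$ consist of the pairs $(x,v)$ with $x\in C$ such that $\langle v,y-x\rangle\le\mu|y-x|^2$ for some $\mu$ and all $y\in C$. It is equivalent to ask this only for $y$ near $x$. These *proximal normals* $v$ form a convex cone at each $x$.

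A *generalized quadratic form* is a function $q(h)=\sum_i\lambda_i\langle e_i,h\rangle^2$, where $(e_i)$ is an orthonormal basis, $\lambda_i\in(-\infty,\infty]$ and $\infty\cdot0=0$. Let $T(q)$ be the span of the vectors $(e_i,\lambda_ie_i)$, read as $(0,e_i)$ when $\lambda_i=\infty$.

The next facts belong to the curvature theory of Hug, Last and Weil [**9**] and Santilli [**16**]. We derive the version needed here by Asplund's method [**1**].

**3.1. Proposition.** *The set $\operatorname{nor}C$ is a countable union of bi-Lipschitz images of closed subsets of $\mathbb R^n$. At $\mathcal H^n$-almost every $(x,v)\in\operatorname{nor}C$ there is a generalized quadratic form $q$ with these properties.*

(a) *The approximate tangent space is $T(q)$.*

(b) *If $\tau_j\downarrow0$, $y_j\in C$ and $(y_j-x)/\tau_j\to h$, then $\liminf_j\big(-2\langle v,y_j-x\rangle/\tau_j^2\big)\ge q(h)$. If $q(h)<\infty$, then for every $\tau_j\downarrow0$ such points $y_j$ can be chosen with limit $q(h)$.*

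(c) *If $v\ne0$, it is an eigenvector of $q$ with eigenvalue $\infty$.*

**Proof.** Let $N_t$ be the closed part of $\operatorname{nor}C$ on which $\mu=1/(4t)$ works. The sets $N_{1/j}$ exhaust $\operatorname{nor}C$. Adding the inequalities for two points of $N_t$ shows that $z=x+tv$ satisfies $\langle z-z',x-x'\rangle\ge\frac12|x-x'|^2$. Thus $(x,v)\mapsto z$ is bi-Lipschitz from $N_t$ onto a closed set $W_t$.

The function $f(z)=\max_{y\in C}\{\langle z,y\rangle-\frac12|y|^2\}$ is convex, and the nearest points to $z$ in $C$ are subgradients. By Alexandrov's theorem [**15**, 13.2 and 13.51], almost every $z=x+tv\in W_t$ is a density point at which
$$f(z+\xi)=f(z)+\langle x,\xi\rangle+\tfrac12\langle S\xi,\xi\rangle+o(|\xi|^2),\qquad\partial f(z+\xi)\subset x+S\xi+o(|\xi|)\mathbb B,$$
with $S$ symmetric and positive semidefinite. The tangent space is then the range of $\xi\mapsto(S\xi,(I-S)\xi/t)$. This is $T(q)$ for the form defined by
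$$tq(h)=\sup_\zeta\{2\langle\zeta,h\rangle-\langle S\zeta,\zeta\rangle\}-|h|^2.$$

For $y\in C$, the inequality $f(z+\xi)\ge\langle z+\xi,y\rangle-\frac12|y|^2$ reads
$$-2t\langle v,y-x\rangle\ge2\langle\xi,y-x\rangle-\langle S\xi,\xi\rangle-|y-x|^2+o(|\xi|^2).$$
Taking $\xi=\tau_j\zeta$ proves the first part of (b). Equality holds at the nearest points to $z+\tau_j\zeta$, which have the form $x+\tau_jS\zeta+o(\tau_j)$. This proves the second part. Finally, $x$ is nearest to $z+sv$ for $|s|\le t$, so $Sv=0$. □

We call such pairs $(x,v)$ *good*. The normal bundle of a product is the product of the normal bundles. By the parametrizations above, its Hausdorff measure is the product measure, and its form $q$ is almost everywhere the direct sum of the forms of the factors.

Let $H_\beta$ be the matrix obtained from $q$ by replacing $\lambda_i$ with $\min\{\lambda_i,\beta\}$, and let $\omega_\beta=\det(I+H_\beta^2)^{-1/2}$. For a subspace $L$ and a symmetric matrix $Q$, put
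$$J_L(q,Q):=\lim_{\beta\to\infty}\omega_\beta\,{\det}^+\big((H_\beta+Q)|_L\big).\tag{3–1}$$
We omit $L$ when it is the whole space. If $q+Q$ is positive on $L\setminus\{0\}$, this limit is the Jacobian on $T(q)$ of
$$(x',v')\mapsto\pi_{L^\perp}x'+\pi_L(v'+Qx').$$
Otherwise it is $0$. Indeed, the Jacobian of this map on $T(H_\beta)$ is $\omega_\beta|\det((H_\beta+Q)|_L)|$, and $T(H_\beta)\to T(q)$. Since $H_\beta$ increases to $q$, compactness of the sphere shows that $q+Q$ is positive on $L$ exactly when $H_\beta+Q$ is for large $\beta$. This description also bounds the terms in (3–1) by $(1+\|Q\|)^n$.

**3.2. Lemma.** *Let $(x,v)$ be good.*

(a) *If $q$ is positive on $L$, there are $\mu,\sigma>0$ such that*
$$-\langle v,y-x\rangle+\mu|\pi_{L^\perp}(y-x)|^2\ge\sigma|y-x|^2\quad\text{for }y\in C\text{ near }x.$$

(b) *Suppose $x$ locally minimizes $y\mapsto-\langle v,y-x\rangle+\frac12\langle Q(y-x),y-x\rangle$ on $C$, and $(x',v')\mapsto v'+Qx'$ is injective on $T(q)$. Then $q+Q$ is positive.*

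**Proof.** (a) Some $H_\beta$ is positive on $L$, so $H_\beta+2\mu\pi_{L^\perp}\ge4\sigma I$ for suitable $\mu,\sigma>0$. A sequence $y_j\to x$ violating the conclusion would contradict 3.1(b), with $\tau_j=|y_j-x|$.

(b) By 3.1(b), $q+Q\ge0$. A zero $h\ne0$ would minimize this form on the subspace where it is finite. This gives $(h,-Qh)\in T(q)$, contrary to injectivity. □

Consider minimizing $\langle a,\cdot\rangle$ on $C\cap(b+L)$, with $a\in L$ and $b\in L^\perp$. A feasible point $x$ is a *regular solution* if there is a good pair $(x,v)$ with $\pi_Lv=-a$ and $q$ positive on $L$. By 3.2(a), it is then a strict local minimizer.

Apply the area formula [**7**, 3.2.20] to $(x,v)\mapsto\pi_{L^\perp}x+\pi_Lv$ on $\operatorname{nor}C$. Almost every fiber is countable. The normals in a fiber that belong to one $x$ form a convex set, so for almost every $(a,b)$ the point $x$ determines $v$. For Borel $\chi\ge0$ we obtain
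$$\int_{\operatorname{nor}C}\chi(x,v)J_L(q,0)\,d\mathcal H^n=\int_L\int_{L^\perp}\ \sum_{x\text{ regular}}\chi(x,v)\,db\,da.\tag{3–2}$$
Define
$$\psi_k(q):=\mathbb E_{\operatorname{codim}L=k}J_L(q,0)=\lim_{\beta\to\infty}\omega_\beta\varphi_{n-k}(H_\beta),$$
$$\operatorname{cur}_k(C;U):=\int_{\operatorname{nor}C\cap(U\times\mathbb B)}\psi_k(q)\,d\mathcal H^n.$$

**3.3. Lemma.** *For open $U$ and $s>0$, one has*

(a) $\operatorname{cur}_k(C;U)\le c\operatorname{mod}_k(C;U)$,

(b) $\displaystyle\int_{\operatorname{nor}C\cap(U\times s\mathbb B)}\psi_k(q)\,d\mathcal H^n=s^{n-k}\operatorname{cur}_k(C;U)$.

**Proof.** In (3–2), $|v|\le1$ implies $|a|\le1$. Averaging over $L$ gives (a). The map $(x,v)\mapsto(x,sv)$ preserves $\operatorname{nor}C$ and its null sets, and replaces $q$ by $sq$. Thus (b) follows from the substitution $a\mapsto sa$ in (3–2). □

## 4. COUNTING LOCAL MINIMA

Let $C_i\subset\mathbb R^{n_i}$ be closed and $U_i\subset\mathbb R^{n_i}$ open, for $i=1,\dots,r$. Put
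$$N=\sum_in_i,\qquad Z=\prod_iC_i,\qquad U=\prod_iU_i,$$
and let $g$ be uniform in $\prod_iO(n_i)$. In 4.1–4.3 we assume that every $\operatorname{cur}_k(C_i;U_i)$ is finite.

For a multi-index with $0\le\kappa_i\le n_i$, put $\operatorname{cur}_\kappa=\prod_i\operatorname{cur}_{\kappa_i}(C_i;U_i)$, and let $\Gamma_j=\sum_{|\kappa|=j}\operatorname{cur}_\kappa$. In a term indexed by $\kappa$, the letter $P$ denotes a product of independent uniform subspaces $P_i\subset\mathbb R^{n_i}$ of dimension $\kappa_i$.

**4.1. Theorem** (comparison with flat pieces). *Let $Q$ be positive semidefinite and $\chi\ge0$ Borel on $\mathbb R^N$. Let $X(g,w)$ be the set of local minimizers in $gU$ of $\frac12\langle Qx,x\rangle-\langle w,x\rangle$ on $gZ$. Then*
$$\mathbb E_g\int_{\mathbb R^N}\sum_{x\in X(g,w)}\chi(w-Qx)\,dw\le c\sum_\kappa\operatorname{cur}_\kappa\ \mathbb E_P\Big[\det(Q|_P)\int_{P^\perp}\chi\Big].$$

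**Proof.** Put $Q_g=g^\top Qg$. If $gx\in X(g,w)$, then $v=g^\top w-Q_gx$ is a proximal normal to $Z$ at $x$. For almost every $w$, all preimages of $g^\top w$ under $(x,v)\mapsto v+Q_gx$ are good and have nonzero Jacobian. By 3.2(b) and the area formula,
$$\int\sum_{x\in X(g,w)}\chi(w-Qx)\,dw\le\int_{\operatorname{nor}Z,\ x\in U}\chi(gv)J(q,Q_g)\,d\mathcal H^N.\tag{4–1}$$

Fix $(x,v)$ with all components good, so that $q=\bigoplus_iq_i$. Let $V_i=v_i^\perp\subset\mathbb R^{n_i}$ and $V=\prod_iV_i$. In averaging over $g$, we may replace $g$ by $gh^\top$, with $h$ uniform in $\prod_iO(V_i)$. This leaves $gv$ unchanged.

For large $\beta$ we have $\beta\ge\|Q\|$, and by 3.1(c) each nonzero $v_i$ is an eigenvector of the block $H_{i,\beta}$ with eigenvalue $\beta=\|H_{i,\beta}\|$. Fischer's inequality gives
$${\det}^+(h^\top H_\beta h+Q_g)\le(2\beta)^{\#\{i\mid v_i\ne0\}}\,{\det}^+\big((h^\top H_\beta h+Q_g)|_V\big).$$
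Apply 2.2, and use 2.1 to absorb each factor $\beta$. Multiply by $\omega_\beta=\prod_i\omega_{i,\beta}$ and let $\beta\to\infty$. The result is
$$\mathbb E_g\big[\chi(gv)J(q,Q_g)\big]\le c\sum_\kappa\prod_i\psi_{\kappa_i}(q_i)\ \mathbb E_g\mathbb E_{P'}\big[\chi(gv)\det(Q|_{gP'})\big].\tag{4–2}$$
Here $\kappa_i\le\dim V_i$, and $P'=\prod_iP_i'$ with $P_i'$ uniform of dimension $\kappa_i$ in $V_i$.

The subspace $gP'$ is distributed like $P$. Given this subspace, the vectors $g_iv_i$ are independent and uniform on the spheres of radius $|v_i|$ in $P_i^\perp$. By 3.3(b), the distribution of $|v_i|$ under the measure $\psi_{\kappa_i}(q_i)\,d\mathcal H^{n_i}$, restricted to $x_i\in U_i$, is a constant times $\operatorname{cur}_{\kappa_i}(C_i;U_i)$ times the distribution of the norm under Lebesgue measure on $P_i^\perp$. This includes the case $\kappa_i=n_i$, where both are concentrated at $0$. Integrating (4–2) proves the theorem. □

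Constraints will be imposed through a penalty. Fix any subspace $L\subset\mathbb R^N$ of codimension $m$, write $\pi=\pi_{L^\perp}$, and put
$$f_\delta(x)=\langle a,x\rangle+\frac1{2\delta}|\pi x-b|^2\qquad(a\in L,\ b\in L^\perp,\ \delta>0).$$

**4.2. Lemma.** *Let $p$ be a probability density on $L$, and let $0<\varepsilon\le1$ and $R\ge0$. Let $n_\delta^R(g,a,b)$ count the local minimizers $x\in gU$ of $f_\delta$ on $gZ$ with $R\delta\le|\pi x-b|\le\varepsilon$. Then*
$$\mathbb E_g\iint n_\delta^R\,p(a)\,da\,db\le c\sum_{j<m}\Gamma_j\varepsilon^{m-j}+c\,\Gamma_m\theta(R),$$
*where $\theta\le1$ depends only on $L$, $p$ and the dimensions, and $\theta(R)\to0$ as $R\to\infty$.*

**Proof.** Apply 4.1 with $Q=\pi/\delta$ and $w=b/\delta-a$. Then $da\,db=\delta^m\,dw$ and $v=w-Qx=-a-(\pi x-b)/\delta$. Accordingly, take
$$\chi(v)=\delta^mp(-\pi_Lv)\,\mathbf 1\{R\le|\pi v|\le\varepsilon/\delta\}.$$

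We must estimate $I(P)=\det(Q|_P)\int_{P^\perp}\chi$. Suppose the determinant is nonzero. Then $j=\dim P\le m$, and $(x,v)\mapsto Qx+v$ is an isomorphism of $P\times P^\perp$ onto $\mathbb R^N$ with determinant $\det(Q|_P)$. Hence $I(P)$ times the volume of $P\cap\mathbb B$ is the measure, for $p(a)\,da\,db$, of the pairs $(a,b)$ whose corresponding $(x,v)$ satisfies
$$|x|\le1,\qquad R\le|\pi v|\le\varepsilon/\delta.$$
For these pairs, $b$ lies within $\varepsilon$ of $\pi(P\cap\mathbb B)$. It follows that $I(P)\le c\,\varepsilon^{m-j}$.

If $j=m$, then $\pi_L$ is a bijection from $P^\perp$ to $L$, so $v=v_P(a)$ is determined by $a$ alone. Thus $I(P)\le c\operatorname{Prob}\{|v_P(a)|\ge R\}$. The average of this probability over the relevant $P$ tends to $0$ as $R\to\infty$. □

**4.3. Theorem.** *For every $a_0\in\mathbb R^N$ and $0<\varepsilon\le1$,*

(a) $\displaystyle\mathbb E_g\int_{L^\perp}\operatorname{wells}\big(\langle a_0,\cdot\rangle,gZ\cap(b+L);gU\big)\,db\le c\,\Gamma_m$,

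(b) $\displaystyle\mathbb E_g\int_{L^\perp}\operatorname{miss}_\varepsilon(gZ,b+L;gU)\,db\le c\sum_{j<m}\Gamma_j\varepsilon^{m-j}$.

**Proof.** (a) We may take $a_0\in L$. Let $O$ be one of the wells. As $\delta\downarrow0$ and $a\to a_0$, the minimizers of $f_\delta$ on $gZ\cap\operatorname{cl}O$ satisfy $|\pi x-b|^2=O(\delta)$, and their cluster points minimize $\langle a_0,\cdot\rangle$ on $gZ\cap(b+L)\cap\operatorname{cl}O$. They therefore eventually lie in $O$ and are counted by $n_\delta^0$. Apply 4.2 with $p$ uniform on the ball of radius $\delta$ about $a_0$. Use Fatou's lemma as $\delta\downarrow0$, and then let $\varepsilon\downarrow0$.

(b) Let $O$ be a well of $|\pi x-b|$ on $gZ$ with bottom $s\in(0,\varepsilon)$. As $\delta\downarrow0$, the minimizers of $f_\delta$ on $gZ\cap\operatorname{cl}O$ satisfy $|\pi x-b|\to s$. For each fixed $R$, they eventually lie in $O$ and are counted by $n_\delta^R$. Apply 4.2 with a fixed $p$, use Fatou's lemma, and let $R\to\infty$. □

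The absence of $\Gamma_m$ from (b) is what makes intersections stable. In fact, the linear bound on near misses characterizes finite modality.

**4.4. Corollary.** *Let $C\subset\mathbb R^n$ be closed and $U$ open.*

(a) *One has $\operatorname{mod}(C;U)<\infty$ if and only if all $\operatorname{cur}_k(C;U)$ are finite. In that case $\operatorname{mod}_k(C;U)$ and $\operatorname{cur}_k(C;U)$ are comparable within a factor $c$.*

(b) *If $U$ is bounded, then $\operatorname{mod}(C;U)<\infty$ if and only if $\int\operatorname{miss}_\varepsilon(C,E;U)\,dE=O(\varepsilon)$ as $\varepsilon\downarrow0$, in each codimension $1,\dots,n$.*

**Proof.** Part (a) and necessity in (b) follow from 1.4, 3.3(a) and 4.3 with $r=1$.

For sufficiency, let $E=b+L$ have codimension $k<n$, let $a\in L$ be a unit vector, and put $E_s=\{x\in E\mid\langle a,x\rangle=s\}$. Suppose $x$ is the unique minimizer of $\langle a,\cdot\rangle$ on $C\cap E\cap B$, where $B\subset U$ is a closed ball about $x$. Put $s_0=\langle a,x\rangle$. Then $E_{s_0}$ has positive distance from $C\cap\operatorname{bdry}B$. For small $\varepsilon$, every $E_s$ with $s_0-\varepsilon<s<s_0$ therefore has a near miss in $\operatorname{int}B$.

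Using disjoint balls, we see that the number of strict local minimizers in $U$ is at most
$$\liminf_{\varepsilon\downarrow0}\ \varepsilon^{-1}\int\operatorname{miss}_\varepsilon(C,E_s;U)\,ds.$$
Integration in $E$ and $s$, with averaging in $a$, produces the invariant measure on flats of codimension $k+1$. Fatou's lemma now gives $\operatorname{mod}_k(C;U)<\infty$. Lastly, $\operatorname{mod}_n(C;U)$ is the volume of $C\cap U$. □

## 5. INTERSECTIONS AND OPERATIONS

A combination of products, intersections, sums, linear images and affine preimages in which each set occurs once can be written as $\Lambda(Z\cap E)$, with $Z$ a product, $E$ a flat and $\Lambda$ linear. Free variables are represented by factors $\mathbb R^n$. We first show that such operations preserve modality on average. Part (a) has the form of the principal kinematic formula [**6**, **8**], with an inequality and with no structural assumption on the sets.

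**5.1. Theorem** (kinematic inequalities).

(a) *If $C,D\subset\mathbb R^n$ are closed and $\operatorname{mod}(C;U)$ and $\operatorname{mod}(D;V)$ are finite, then*
$$\int\operatorname{mod}_k(C\cap\gamma D;U\cap\gamma V)\,d\gamma\le c\sum_{i+j=n+k}\operatorname{mod}_i(C;U)\operatorname{mod}_j(D;V).$$

(b) *If the sets $C_i$ are compact with finite modality, $L\subset\mathbb R^N$ has codimension $m$, and $\Lambda:\mathbb R^N\to\mathbb R^d$ is linear, then*
$$\mathbb E_g\int_{L^\perp}\operatorname{mod}_k\big(\Lambda(gZ\cap(b+L))\big)\,db\le c\,\|\Lambda\|^k\sum_{|\kappa|=m+k}\ \prod_i\operatorname{mod}_{\kappa_i}(C_i).$$

**Proof.** (a) Fix a subspace $L_0\subset\mathbb R^n$ of codimension $k$ and a vector $a\in L_0$. Let $L=\{(x,x)\mid x\in L_0\}$. Its translates are the flats
$$\{(x,y)\mid x-y=t,\ x\in b_0+L_0\},$$
and $db$ is a constant multiple of $dt\,db_0$. The section of $g_1C\times g_2D$ by such a flat is a copy of $g_1C\cap(g_2D+t)\cap(b_0+L_0)$. Apply 4.3(a) to the objective $\langle a,x\rangle$, and average over $a$ and $L_0$. By 1.4 and 3.3(a), this gives the assertion after rotating back by $g_1^{-1}$.

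(b) Fix $L_0\subset\mathbb R^d$ of codimension $k$ and $a\in L_0$. Consider the map
$$x\mapsto(\pi_{L^\perp}x,\ \pi_{L_0^\perp}\Lambda x)=(b,b_0).$$
If it is not onto $L^\perp\times L_0^\perp$, almost all its fibers are empty. Otherwise the fibers are flats $b'+L'$ of codimension $m+k$, and Hadamard's inequality gives $db\,db_0\le\|\Lambda\|^k\,db'$.

The section of $\Lambda(gZ\cap(b+L))$ by $b_0+L_0$ is $\Lambda(gZ\cap(b'+L'))$. Take disjoint wells of $\langle a,\cdot\rangle$ on it. Their preimages under $\Lambda$, intersected with an open ball containing $gZ$, are disjoint wells of $\langle\Lambda^\top a,\cdot\rangle$ on $gZ\cap(b'+L')$. Conclude as in (a). □

With $m=0$, part (b) covers products, sums and projections. Part (a) allows us to localize.

**5.2. Lemma.** *Let $U=\operatorname{int}\mathbb B(z,4\sigma)$, and suppose $\operatorname{mod}(C;U)<\infty$. There is a compact set $C^*$ with*
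$$C\cap\mathbb B(z,\sigma)\subset C^*\subset C\cap\mathbb B(z,3\sigma),\qquad\operatorname{mod}(C^*)\le c(\sigma)\operatorname{mod}(C;U).$$

**Proof.** By 5.1(a) with $D=2\sigma\mathbb B$, the sets $C\cap\mathbb B(t,2\sigma)$ satisfy the bound on average over $t\in\mathbb B(z,\sigma)$. Choose one that satisfies it. □

In what follows, $\gamma=(\gamma_1,\dots,\gamma_r)$ consists of independent rigid motions of the factors, so that $\gamma Z=gZ+t$.

**5.3. Theorem** (error estimate). *Let $E\subset\mathbb R^N$ be a flat, and let $\rho>0$, $0<\eta\le1$ and $0<\varepsilon\le\eta/(8\sqrt r)$. Suppose $C_i$ and $C_i'$ are closed, each $C_i'$ has finite modality, and*
$$C_i\cap2\rho\mathbb B\subset C_i'+\varepsilon\mathbb B\qquad(i=1,\dots,r).$$
*Put $Z'=\prod_iC_i'$. The motions $\gamma$ with $|t|\le\rho$ for which*
$$\gamma Z\cap E\cap\rho\mathbb B\not\subset(\gamma Z'\cap E)+\eta\mathbb B$$
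*have measure at most*
$$c(\rho,\eta)\,\varepsilon\prod_i\operatorname{mod}\big(C_i';\operatorname{int}(2\rho+1)\mathbb B\big).$$

**Proof.** Put $\sigma=\eta/(4\sqrt r)$. Cover $2\rho\mathbb B\subset\mathbb R^N$ by finitely many cells $\prod_i\mathbb B(z_i,\sigma/2)$ with centers in $2\rho\mathbb B$. For each cell, apply 5.2 to $C_i'$ at $z_i$, and let $Z^*$ be the product of the resulting compact sets.

Suppose the inclusion fails at $\gamma x$, where $x\in Z$. Then $|x|\le2\rho$, so $x$ lies in one of the cells. Since $\varepsilon\le\sigma/2$, the corresponding $Z^*$ contains a point within $\sqrt r\,\varepsilon$ of $x$. All of $Z^*$ lies within $\eta$ of $x$, so $\gamma Z^*$ misses $E$. Consequently,
$$\operatorname{miss}_{2\sqrt r\,\varepsilon}(gZ^*,E-t;\mathbb R^N)\ge1.$$
The component of $t$ parallel to $E$ ranges over a bounded set. By 4.3(b), 3.3(a) and 5.2, the measure of these motions has the stated bound. Sum over the cells. □

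We come to the main result. Recall from [**14**, 3.7] that $\limsup_\nu^\infty C^\nu$ consists of $0$ and the limits of sequences $\lambda^\nu x^\nu$, with $x^\nu\in C^\nu$ and $\lambda^\nu\downarrow0$ along a subsequence.

**5.4. Theorem.** *Suppose that for $i=1,\dots,r$ the closed sets $C_i^\nu$ converge to $C_i$ and have bounded modality. Put $Z^\nu=\prod_iC_i^\nu$, and let $E=e+L$ be any flat in $\mathbb R^N$.*

(a) *One has $\gamma Z^\nu\cap E\to\gamma Z\cap E$ in measure.*

(b) *Let $\varepsilon^\nu(\rho)$ be the least $\varepsilon$ with $C_i\cap\rho\mathbb B\subset C_i^\nu+\varepsilon\mathbb B$ for all $i$. If $\sum_\nu\varepsilon^\nu(\rho)<\infty$ for every $\rho$, the whole sequence converges for almost every $\gamma$.*

(c) *If $\Lambda$ is linear, then $\Lambda(\gamma Z^\nu\cap E)\to\Lambda(\gamma Z\cap E)$ in measure on the set of motions satisfying*
$$g\Big(\prod_i{\limsup_\nu}^\infty C_i^\nu\Big)\cap L\cap\ker\Lambda=\{0\}.$$
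*This condition always holds if the sets are uniformly bounded or $\Lambda$ is injective on $L$.*

**Proof.** For every $\gamma$, the outer limit of $\gamma Z^\nu\cap E$ lies in $\gamma Z\cap E$. Under the hypothesis of (b), apply 5.3 and the Borel-Cantelli lemma for all positive integers $\rho$ and $1/\eta$. This shows that the inner limit contains $\gamma Z\cap E$ for almost every $\gamma$.

In general, $\varepsilon^\nu(\rho)\to0$. By diagonal selection, every subsequence has a further subsequence satisfying the hypothesis of (b). This proves (a).

For (c) we use the argument of [**14**, 5.7]. Fix a motion satisfying the condition and a subsequence along which the sections converge. The inner inclusion follows from continuity of $\Lambda$. If $x^\nu\in\gamma Z^\nu\cap E$ and $\Lambda x^\nu$ converges along a subsequence, then $x^\nu$ is bounded along it. Otherwise, a cluster point of $x^\nu/|x^\nu|$ would violate the condition. This gives the outer inclusion. □

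**5.5. Corollary.** *If $C^\nu\to C$ and $D^\nu\to D$ in $\mathbb R^n$, both with bounded modality, then*
$$C^\nu\cap\gamma D^\nu\to C\cap\gamma D$$
*in measure with respect to the rigid motion $\gamma$. Also, $C^\nu\cap E\to C\cap E$ in measure on the flats of each codimension.*

**Proof.** Take the diagonal as the flat in 5.4. Along a subsequence, $\gamma_1C^\nu\cap\gamma_2D^\nu$ converges to $\gamma_1C\cap\gamma_2D$ for almost all pairs. Fix a suitable $\gamma_1$ by Fubini's theorem and apply $\gamma_1^{-1}$. For the second assertion, take $r=1$ and move the flat instead of the set. □

**5.6. Theorem** (compactness). *If $C^\nu\to C$ with bounded modality, then*
$$\operatorname{mod}_k(C;U)\le\liminf_\nu\operatorname{mod}_k(C^\nu;U)$$
*for every $k$ and open $U$. In particular, every sequence of bounded modality has a subsequence converging to a possibly empty set of finite modality.*

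**Proof.** Pass to a subsequence realizing the lower limit and such that $C^\nu\cap E\to C\cap E$ for almost every $E$. For these flats, every well of $\langle a,\cdot\rangle$ on $C\cap E$ is a well on $C^\nu\cap E$ for large $\nu$. Indeed, the inner limit approximates a point at its bottom, and the outer limit controls its compact boundary. Apply 1.4 and Fatou's lemma. □

Sections also converge at the horizon, provided the modality is measured in the ray space model of [**14**].

**5.7. Corollary.** *Let closed sets $X^\nu\subset\operatorname{csm}\mathbb R^n$ converge cosmically to $X$, and suppose the cones $K^\nu\subset\mathbb R^{n+1}$ representing them have bounded modality. Then*
$$X^\nu\cap\operatorname{csm}E\xrightarrow{c}X\cap\operatorname{csm}E$$
*in measure on the flats of each codimension.*

**Proof.** Let $K$ represent $X$. By [**14**, 3.3(b)], we have $K^\nu\to K$, and we must show that $K^\nu\cap M\to K\cap M$, where $M=\operatorname{span}(E\times\{-1\})$. The correspondence between $E$ and $M$ preserves null sets.

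The flats missing the origin are parametrized smoothly as $F=\{x\in M\mid\langle y,x\rangle=1\}$, with $M$ a subspace and $0\ne y\in M$. By 5.5, along a subsequence, almost every $M$ satisfies $K^\nu\cap F\to K\cap F$ for a dense set of $y\in M$. Every nonzero point of $K\cap M$ has a positive multiple in one of these flats. This proves the inner inclusion, and the outer one is automatic. □

We can now extend the examples in 1.5.

**5.8. Proposition.** *The following sequences have bounded modality:*

(a) *closed sets whose reach is bounded below by a positive constant;*

(b) *graphs of maps $F^\nu:\mathbb R^d\to\mathbb R^e$ whose components are differences of convex functions with a common Lipschitz constant, and their epigraphs when $e=1$.*

**Proof.** Since $\psi_k\le1$, by 4.4 it suffices to bound the measure of $\operatorname{nor}C\cap(U\times\mathbb B)$. In (a), this set lies in the set $N_t$ from the proof of 3.1 for a fixed $t$. It is thus uniformly bi-Lipschitz to a subset of $U+t\mathbb B$.

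In (b), first suppose the convex functions are smooth, and let $f$ be the sum of all of them. The normals to the graph of $F$ are parametrized by
$$(x,y)\mapsto(x,F(x),-\nabla F(x)^\top y,y).$$
For $|y|\le1$, the matrix $H=\nabla^2\langle y,F\rangle$ lies between $-\nabla^2f$ and $\nabla^2f$. Up to a factor depending on the Lipschitz constant, the Jacobian is at most
$$|\det(I+iH)|\le2^d\det B,\qquad B=I+\nabla^2f,$$
because $\|B^{-1/2}(I+iH)B^{-1/2}\|\le2$. The integral of $\det B$ over a ball is the volume of its image under $I+\nabla f$, which is uniformly bounded. An epigraph adds only zero normals. The general case follows by mollification and 5.6. □

Finite modality does not imply generic transversality. Remove from the closed unit disk a sequence of open disks, with disjoint closures in its interior, with dense union, and with radii summing to less than $1$. At each finite stage $\operatorname{mod}_0=1$. The number of components on a line exceeds the number of holes it meets by at most one, so $\operatorname{mod}_1$ is bounded too. By 5.6, the limit $C$ has finite modality.

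This set has positive area, and arbitrarily small holes accumulate at each of its points. Its limiting normal cone is therefore $\mathbb R^2$ everywhere. The usual qualification $N_C(x)\cap-N_D(x)=\{0\}$ fails wherever $C$ meets the boundary of $D$, and yet 5.5 applies.

Three examples show the role of the restrictions in 5.4.

- *No order $k<n$ can be omitted from the hypothesis.* Let $C^\nu$ be the $k$-skeleton of the grid of mesh $1/\nu$ in the unit cube. These sets converge to the cube, but almost every flat of codimension greater than $k$ misses them all. A generic section of codimension $j<k$ is the $(k-j)$-skeleton of a polyhedral subdivision of a convex polytope. It has at most one local minimizer for generic $a$, since a vertex with no descending edge is optimal. Thus only $\operatorname{mod}_k$ is unbounded.

- *The linear rate and the summability condition are sharp.* Remove an open interval of length $\varepsilon^\nu\to0$ from $[0,1]$ and intersect with a moving point. The intersection is lost on a set of positions of measure $\varepsilon^\nu$. If $\sum_\nu\varepsilon^\nu=\infty$, the gaps can be placed to cover each point of $[\frac14,\frac34]$ infinitely often.

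- *Translations alone do not suffice.* We adapt the singular maps of Kaufman [**10**] and Bates [**2**]. Inside $(0,1)^8$ choose $256$ disjoint closed coordinate cubes $I_j$ of side $1/4$. Choose smooth functions $\chi_j$ with disjoint compact supports in $(0,1)^8$, equal to $1$ near $I_j$. Let $S_j$ be the homothety from $I_j$ onto $[0,1]^8$, and let $p_j$ enumerate $\{0,\frac1{16},\dots,\frac{15}{16}\}^2$. Define
$$F^0=0,\qquad F^{\nu+1}=\sum_j\chi_jp_j+\tfrac1{16}\sum_jF^\nu\circ S_j.$$
The second derivatives are uniformly bounded, so the graphs satisfy 5.8(a). The maps converge uniformly to some $F$. Each $F^\nu$ has its range in finitely many segments. The compact range $R$ of $F$ contains every $p_j+R/16$, and hence contains $[0,1]^2$. Intersection with $\mathbb R^8\times\{y\}$ therefore fails to preserve convergence for almost every $y\in[0,1]^2$.

## 6. LAGRANGE MULTIPLIERS

Fix a flat $E$ parallel to a subspace $L$ of codimension $m$, and consider the problem
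$$\text{minimize }\langle a,x\rangle\text{ over }x\in\gamma Z\cap E,\qquad a\in L.\tag{6–1}$$
Generic optimality conditions were established for smooth problems by Spingarn and Rockafellar [**18**], and for semialgebraic problems by Drusvyatskiy, Ioffe and Lewis [**5**]. Their perturbations do not require rotations. When rotations are allowed, a count of local minima can replace all such structure.

**6.1. Theorem.** *Suppose the closed sets $C_i$ have finite modality. For almost every $(\gamma,a)$, each local minimizer $x$ of (6–1) has a unique multiplier $y\in L^\perp$ such that $y-a$ is a proximal normal to $\gamma Z$ at $x$. Moreover, there are $\mu,\sigma>0$ with*
$$\langle a-y,z-x\rangle+\mu\,d(z,E)^2\ge\sigma|z-x|^2\quad\text{for }z\in\gamma Z\text{ near }x.\tag{6–2}$$

**Proof.** After translation, the feasible set is $gZ\cap(b+L)$. By 3.2(a) and the uniqueness noted before (3–2), it suffices to show that all local minimizers are regular for almost every $(g,a,b)$.

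Take the sets $U_i$ bounded, and let $p$ be uniform on $L\cap s\mathbb B$. Let $A$ and $A_{\rm reg}$ be the integrals, for $dg\,p(a)\,da\,db$, of the numbers of local minimizers and of regular solutions in $gU$. By 1.4 and 4.3(a), $A_{\rm reg}\le A<\infty$. As in the proof of 4.3(a),
$$A\le\liminf_{\delta\downarrow0}\mathbb E_g\iint n_\delta^0\,p(a)\,da\,db.$$
The points with $|\pi x-b|\ge R\delta$ contribute at most the bound in 4.2. By (4–1), the others contribute at most
$$\int_{\operatorname{nor}Z,\ x\in U}\mathbb E_g\Big[p(-\pi_Lgv)\,\mathbf 1\{|\pi gv|\le R\}\,\delta^mJ(q,g^\top\pi g/\delta)\Big]\,d\mathcal H^N.\tag{6–3}$$

When $q+\pi/\delta$ is positive, $\delta^mJ(q,\pi/\delta)$ is the Jacobian on $T(q)$ of
$$(x',v')\mapsto\pi x'+\delta\pi v'+\pi_Lv'.$$
Positivity holds for small $\delta$ exactly when $q$ is positive on $L$. Hence $\delta^mJ(q,g^\top\pi g/\delta)\to J_{g^\top L}(q,0)$, boundedly in $g$.

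For $\delta\le1$ we have $\delta^m\det((\pi/\delta)|_P)\le1$ for every subspace $P$. By (4–2), the integrand in (6–3) is dominated by a constant multiple of
$$\mathbf 1\{|v|\le R+s\}\sum_\kappa\prod_i\psi_{\kappa_i}(q_i),$$
which is integrable by 3.3. Dominated convergence and (3–2) show that the limit of (6–3) is at most $A_{\rm reg}$. Letting $\varepsilon\downarrow0$ and $R\to\infty$ gives $A=A_{\rm reg}$. Thus the two counts agree and are finite almost everywhere. Finally, let $s$ and the sets $U_i$ increase. □

In particular, let $C$ and $D$ have finite modality. For almost every $(\gamma,a)$, at each local minimizer of $\langle a,\cdot\rangle$ on $C\cap\gamma D$, the vector $-a$ is uniquely a sum of proximal normals to the two sets.

For convex problems, the convergence of multipliers is governed by Attouch's theorem [**15**, 12.35]. The last result is a generic counterpart without convexity.

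**6.2. Theorem.** *Suppose the closed sets $C_i^\nu$ are uniformly bounded, have bounded modality, and converge to $C_i$. On the set of $(\gamma,a)$ for which (6–1) is feasible, it has almost everywhere a unique optimal solution $x$ and multiplier $y$. On this set, the solutions and multipliers of the problems with $Z^\nu$ in place of $Z$ satisfy*
$$x^\nu\to x,\qquad y^\nu\to y\qquad\text{in measure}.$$

**Proof.** Again use the parameters $(g,a,b)$, and restrict $a$ to a ball. The parameters for which the limit problem is feasible form a set $\Omega$ of finite measure. By 1.4 and 6.1, almost everywhere each feasible problem has a unique solution and multiplier. By 5.4, we may pass to a subsequence along which the feasible sets converge almost everywhere. Then, almost everywhere on $\Omega$, the approximating problems are eventually feasible and $x^\nu\to x$.

For fixed $(g,a)$, let $f(b)$ and $f^\nu(b)$ be the optimal values, with value $\infty$ for an infeasible problem. We have $\liminf_\nu f^\nu\ge f$ everywhere, and $f^\nu\to f$ almost everywhere on $\Omega$. Also,
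$$f(b')\ge f(b)+\langle y,b'-b\rangle-\mu|b'-b|^2\quad\text{for }b'\text{ near }b.\tag{6–4}$$
Indeed, (6–2) handles the points near $x$. By compactness and uniqueness, the remaining points with $\pi z$ near $b$ have cost exceeding $f(b)$ by a fixed amount. The same inequality holds for each $f^\nu$, with its own multiplier, constant and neighborhood.

Fix a unit vector $e\in L^\perp$ and a number $\alpha$. Let $\Omega^\nu$ be the part of $\Omega$ where
$$\langle y,e\rangle<\alpha<\langle y^\nu,e\rangle.$$
It suffices to show that its measure tends to $0$. For $y$ is bounded outside a set of small measure, and a discrepancy $|y^\nu-y|>\eta$ is then detected by one of finitely many pairs $(e,\alpha)$.

Where $\langle y,e\rangle<\alpha$, (6–4) gives $f(b-\tau e)+\alpha\tau>f(b)$ for all small $\tau>0$. Let $\Omega_\tau^\nu$ be the part of $\Omega^\nu$ where
$$f^\nu(b-\tau e)+\alpha\tau>f^\nu(b).$$
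The convergence properties of $f^\nu$ give
$$\lim_{\tau\downarrow0}\ \limsup_\nu\ \operatorname{meas}(\Omega^\nu\setminus\Omega_\tau^\nu)=0.$$

At a point of $\Omega_\tau^\nu$, inequality (6–4) for $f^\nu$ supplies $\tau'\in(0,\tau)$ with $f^\nu(b+\tau'e)-\alpha\tau'>f^\nu(b)$. The slab
$$\{z\mid-\tau<\langle e,z-b\rangle<\tau'\},$$
intersected with a large open ball, is therefore a well of $\langle a-\alpha e,\cdot\rangle$ on $gZ^\nu\cap(b+L+\mathbb Re)$.

On a line in $L^\perp$ parallel to $e$, points of $\Omega_\tau^\nu$ that are at least $2\tau$ apart give disjoint wells. The length of $\Omega_\tau^\nu$ on that line is thus at most $4\tau$ times the number of wells. Applying 4.3(a) to the subspace $L+\mathbb Re$ bounds the measure of $\Omega_\tau^\nu$ by a constant times $\tau$, uniformly in $\nu$. Letting $\tau\downarrow0$ completes the proof. □
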